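# How Nearly Similar Can a Mediation Test Be Without Decision Reversals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of requiring that a mediation test never withdraws a rejection when the absolute $t$-statistics all increase by the same amount. The exact similar test of van Garderen and van Giersbergen has such reversals, and their nearly similar test does not. We consider sign-invariant tests, possibly randomized, based on independent normal statistics. For any number $K\ge2$ of links, the only similar test without reversals is a coin toss. For two links we give two quantitative results, each with a lower bound and a matching construction. Among tests without reversals that contain the likelihood ratio region, the smallest uniform deviation of the null rejection probability from $\alpha$ is $\alpha\exp\{-\Theta(\log^{1/3}(1/\alpha))\}$ as $\alpha\to0$. Among all tests without reversals, at a fixed level and with deviation $\epsilon\to0$, the signal needed for a fixed power in $(\alpha,1)$ is $\sqrt{\frac12\log\log(1/\epsilon)}+O(1)$.

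## 1 Introduction

This paper establishes how far nearly similar tests for mediation can be improved. In the model
$$Y=\tau X+\theta_2M+u,\qquad M=\theta_1X+v,$$
absence of mediation is the hypothesis $H_0:\theta_1\theta_2=0$. The likelihood ratio (LR) test rejects when both $t$-statistics are significant at level $\alpha$. Its null rejection probability (NRP) is only $\alpha^2$ at the origin, so it rarely detects small effects.

Van Garderen and van Giersbergen (2021), henceforth VG, enlarge the LR region. They reject when the smaller absolute $t$-statistic exceeds a nondecreasing function $g$ of the larger one. For $1/\alpha\in\mathbb N$ they find a unique exactly similar boundary, a staircase, and raise two objections to it. It rejects arbitrarily close to the origin, and its decision switches back and forth along lines parallel to the diagonal. They therefore optimize numerically over boundaries with slope at most one, and report an NRP within $10^{-5}$ of $5\%$.

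Miles and Chambaz (2021, Theorem 3) show that a form of the first objection is unavoidable: no similar critical region is bounded away from the axes. Less is known about the second. Hillier, van Garderen and van Giersbergen (2024) study the boundaries $g(t)=\min(\sqrt b\,t,z)$, with $z$ the LR critical value. These have no reversals, and none of them is similar (their Proposition 5). They also show that adding a rectangle with exactly one significant statistic at the corner of the LR region pushes the size above $\alpha$, which affects the VG test too (their Theorem 2).

Monotonicity in each statistic separately is a much stronger requirement and leads back to the LR test; see Lehmann (1952) and van Garderen and van Giersbergen (2022). Perlman and Wu (1999) and Andrews (2012) discuss the cost of similarity in other problems. We know of no earlier result that covers all tests without diagonal reversals, or that gives a rate.

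We make three contributions.

1. Theorem 1 shows that the second objection applies to every sign-invariant similar test that uses the data, at every level and in every dimension.
2. Theorem 2 concerns two-link tests without reversals that contain the LR region. As $\alpha\to0$, their best relative deviation from similarity is $\exp\{-\Theta(\log^{1/3}(1/\alpha))\}$. This tends to zero, but more slowly than any power of $\alpha$. A boundary of the VG type attains it, so neither randomization nor more complicated regions improve the order of the exponent.
3. Theorem 3 drops the requirement on the LR region and fixes $\alpha$. Any positive deviation is then attainable, but power is lost as the deviation shrinks. For two links we find the required signal up to a bounded additive term.

Proofs of the three theorems are in the appendices.

## 2 Theory

We work in the Gaussian experiment of VG, with $K\ge2$ links.

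**Assumption 1.** $T\sim N(\mu,I_K)$, and $H_0:\mu_1\cdots\mu_K=0$.

A *test* is a Borel function $\psi:[0,\infty)^K\to[0,1]$ that gives the probability of rejection at $|T|=(|T_1|,\dots,|T_K|)$. All tests are thus sign-invariant, but need not be permutation-invariant. Write $\pi_\psi(\mu)=E_\mu\psi(|T|)$ and $\mathbf 1=(1,\dots,1)$. With $\phi$ the standard normal density, put
$$p(x)=2\phi(x),\qquad Q(x)=\int_x^\infty p\qquad(x\ge0),$$
and define $z$ by $Q(z)=\alpha$.

### 2.1 Critical Regions Without Reversals

**Definition 1.** A test is *reversal-free* if, for each $s>0$, $\psi(x+s\mathbf 1)\ge\psi(x)$ for almost all $x$.

For $K=2$, a *$g$-test* rejects when $\min_i|T_i|>g(\max_i|T_i|)$, where $0\le g(t)\le t$. It is reversal-free if
$$0\le g(t+s)-g(t)\le s\qquad\text{for all }s,t\ge0.\tag{1}$$
VG impose this slope restriction in the algorithm for their optimal test (their Appendix D). The Sobel and LR tests are also reversal-free.

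**Definition 2.** The *defect* of a test is $\Delta_\alpha(\psi)=\sup_{\mu\in H_0}|\pi_\psi(\mu)-\alpha|$. The test is *similar* if its defect is zero. It *augments the LR test* if $\psi=1$ on $(z,\infty)^K$.

The defect is two-sided, so our lower bounds also cover slightly oversized tests.

Following VG, we study the NRP by conditioning on one statistic. Define the even functions
$$h_i(t)=E_0[\psi(|T|)\mid T_i=t],\qquad f_i=h_i-\alpha .$$
If $\mu_i=m$ and the other means are zero, the NRP is $\alpha+(f_i*\phi)(m)$. Hence
$$\max_i\|f_i*\phi\|_\infty\le\Delta_\alpha(\psi),\quad\text{with equality if }K=2.\tag{2}$$

### 2.2 Exact Similarity

**Theorem 1.** *Under Assumption 1, a similar reversal-free test of level $\alpha$ equals $\alpha$ almost everywhere.*

The proof is in Appendix A. Integration by parts shows that the test is constant along every line parallel to the diagonal. A variance identity then shows that all these lines carry the same constant.

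In particular, for $0<\alpha<1$ every nonrandomized similar test has reversals, and so does every similar test whose power exceeds $\alpha$ somewhere. Sign invariance is needed: for $\alpha\le\frac12$, rejecting with probability $\alpha(1+\operatorname{sign}T_1T_2)$ is similar and constant on each quadrant.

## 3 Near Similar Augmentations of the LR Test

Theorem 1 leaves open how small the defect of a useful test can be. We first consider tests that keep every LR rejection.

**Theorem 2.** *Let Assumption 1 hold with $K=2$. There are absolute constants $c,C,\alpha_0>0$ with the following properties.*

*(i) For $0<\alpha\le0.3$, every reversal-free test that augments the LR test satisfies*
$$\Delta_\alpha(\psi)\ge\alpha\exp\{-C\log^{1/3}(1/\alpha)\}.$$

*(ii) For $0<\alpha\le\alpha_0$, there is a $g$-test that augments the LR test, satisfies (1), never rejects when $\min_i|T_i|\le2\alpha$, and has*
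$$\Delta_\alpha(\psi)\le\alpha\exp\{-c\log^{1/3}(1/\alpha)\}.$$

The staircase augments the LR test and has defect zero whenever $1/\alpha\in\mathbb N$. At these levels the bound in (i) is therefore entirely the price of excluding reversals.

The proof is in Appendix B, and the exponent can be understood as follows. To keep the NRP near $\alpha$, a test must add rejections with one statistic just below $z$. Without reversals these continue beyond $z$, where the LR region already uses the full level. This creates excess mass of order $\alpha/z$ in $h_i$. A relative defect of $e^{-n}$ determines the mass near this edge to a resolution of order $n^{-3/2}$. The excess can be hidden only if $n^{-3/2}\gtrsim1/z$, that is, if $n\lesssim z^{2/3}\asymp\log^{1/3}(1/\alpha)$.

VG denote by $\Gamma_{\alpha,\epsilon}$ the class of nondecreasing boundaries whose NRP lies in $[\alpha-\epsilon,\alpha]$ throughout $H_0$. Theorem 2 determines when their slope restriction is feasible in this class.

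**Corollary 1.** *As $\alpha\to0$, the infimum of all $\epsilon$ for which $\Gamma_{\alpha,\epsilon}$ contains a boundary satisfying (1) is $\alpha\exp\{-\Theta(\log^{1/3}(1/\alpha))\}$.*

**Proof.** Let $g\in\Gamma_{\alpha,\epsilon}$ satisfy (1), with $\epsilon\le\alpha/2$. As $m\to\infty$ its NRP at $(m,0)$ tends to $\alpha'=Q(g(\infty))\in[\alpha-\epsilon,\alpha]$. The test augments the LR test of level $\alpha'$ and has $\Delta_{\alpha'}\le\epsilon$, so part (i) applies. Conversely, put $d=\exp\{-c\log^{1/3}(1/\alpha)\}$. Part (ii) at level $\alpha/(1+d)$ gives a boundary in $\Gamma_{\alpha,2\alpha d}$. $\square$

## 4 Power

We now fix the level and allow every reversal-free test. The coin toss has defect zero, so the question becomes how much power survives at a small defect.

**Definition 3.** Fix $0<\alpha<\beta<1$. The *detection threshold* $\rho^*(\epsilon)$ is the infimum of all $\rho\ge0$ for which some reversal-free test has $\Delta_\alpha(\psi)\le\epsilon$ and $\pi_\psi(\mu)\ge\beta$ whenever $\min_i|\mu_i|\ge\rho$.

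**Theorem 3.** *Let Assumption 1 hold with $K=2$, and fix $0<\alpha<\beta<1$. As $\epsilon\to0$,*
$$\rho^*(\epsilon)=\sqrt{\tfrac12\log\log(1/\epsilon)}+O(1).$$
*The upper bound is attained by nonrandomized, permutation-invariant tests whose NRP lies in $[\alpha-\epsilon,\alpha]$.*

The proof is in Appendix C. The staircase has a finite threshold at $\epsilon=0$, so the divergence is again caused by excluding reversals. It is extremely slow: the leading term is about $1.1$ at $\epsilon=10^{-5}$. This reconciles Theorem 1 with the good power that VG find numerically.

## 5 Higher Dimensions

Both lower bounds carry over to longer mediation chains.

**Corollary 2.** *Theorem 2(i) and the lower bound in Theorem 3 hold for every $K\ge2$.*

**Proof.** Let $\psi$ be reversal-free in dimension $K\ge3$. Let $U$ be uniform on $[N,2N]$ and $Z_3,\dots,Z_K$ standard normal, all independent. Put
$$\psi_N(x_1,x_2)=E\,\psi(x_1,x_2,|U+Z_3|,\dots,|U+Z_K|).$$
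Its rejection probabilities are averages of $\pi_\psi(\mu_1,\mu_2,u,\dots,u)$ over $u\in[N,2N]$. It inherits from $\psi$ the defect bound, the power bound if $N\ge\rho$, and augmentation up to $o(1)$.

For fixed $s$, the law of $(|U+Z_j|)_j$ is within $o(1)$ in total variation of its translate by $s\mathbf 1$. Hence $\psi_N(x+s\mathbf 1)\ge\psi_N(x)-o(1)$ almost everywhere. A weak-$*$ limit point of $\psi_N$ is therefore a reversal-free two-link test with the same guarantees as $\psi$. $\square$

## 6 Conclusion

For sign-invariant tests in the Gaussian mediation problem, exact similarity, absence of reversals and nontrivial power are incompatible. Relaxing similarity, as VG do, is thus necessary to meet their second objection. Among reversal-free two-link augmentations of the LR test, their class of boundaries attains the best order of the exponent in the relative defect as $\alpha\to0$.

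We have not evaluated the constants, so the results do not give the numerical optimum at $\alpha=0.05$. For $K\ge3$ we prove the impossibility theorem and the lower bounds, but give no matching constructions.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. Put $D=\sum_i\partial_i$ and $p_K(x)=\prod_ip(x_i)$. If $\psi$ is reversal-free, the distribution $D\psi$ is a nonnegative Radon measure on the open orthant. Let $R$ have the Rayleigh density
$$\gamma(y)=ye^{-y^2/2}=-p'(y)/p(0).$$
The first lemma is a version of Stein's integration by parts.

**Lemma 1.** *Let $\psi$ be reversal-free. Let $w=\theta p$, where $\theta:[0,\infty)\to[0,1]$ is Lipschitz and nondecreasing with $\theta(0)=0$. Then*
$$\int\prod_iw(x_i)\,D\psi(dx)\le-\sum_i\int_0^\infty f_iw'+C_K\|p-w\|_1 .$$

**Proof.** The product vanishes on the boundary of the orthant. It is therefore a limit, pointwise and in $W^{1,1}$, of nonnegative smooth functions with compact support in the interior. By Fatou's lemma the left side is at most
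$$-\sum_i\int(\psi-\alpha)\,w'(x_i)\prod_{j\ne i}w(x_j)\,dx .$$
Replace each $w(x_j)$ by $p(x_j)$, and bound the error using $\|w'\|_1\le2p(0)$. $\square$

**Proof of Theorem 1.** Put $u=\psi-\alpha$. For a given $i$, write $u(y,x')$ with $y$ the $i$th coordinate.

1. Similarity and completeness of the normal location family give, for each $i$,
$$\int_0^\infty u(y,x')p(y)\,dy=0\quad\text{for almost all }x'.\tag{3}$$
Since $K\ge2$, every $f_i$ vanishes almost everywhere.

2. Apply Lemma 1 with $\theta(x)=\min(x/\eta,1)$ and let $\eta\downarrow0$. Monotone convergence gives $\int p_K\,D\psi=0$, so $D\psi=0$. Choose a bounded Borel version of $u$ that is constant along lines parallel to $\mathbf 1$, and extend it along these lines to $\mathbb R^K$.

3. For $s>0$,
$$\int_0^\infty u(y,x'+s\mathbf 1)p(y)\,dy=\int_{-s}^\infty u(y,x')p(y+s)\,dy .$$
The right side is Lipschitz in $s$. By (3) it vanishes identically for almost every $x'$. Its derivative at almost every $s$ is $p(0)\{u(0,x'+s\mathbf 1)-Eu(R,x'+s\mathbf 1)\}$. By Fubini's theorem,
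$$u(0,x')=Eu(R,x')\quad\text{for almost all }x'.\tag{4}$$

4. Integrate $-u^2Dp_K=u^2p_K\sum_ix_i$ along the half-lines $b+s\mathbf 1$, with $b$ on the faces of the orthant. The Jacobian is one and $u^2$ is constant on each half-line. Using $yp(y)=p(0)\gamma(y)$ we obtain
$$\sum_iE\,u^2(R,X')=\sum_iE\,u^2(0,X'),$$
where $X'$ has density $p_{K-1}$ and is independent of $R$, and the first argument in the $i$th term is the $i$th coordinate.

5. By (4), the last identity says that $\sum_iE\operatorname{Var}\{u(R,X')\mid X'\}=0$. Since $\gamma>0$ on $(0,\infty)$, $u$ is almost everywhere independent of its $i$th coordinate. Equation (3) now gives $u=0$. $\square$

## Appendix B: Proof of Theorem 2

Put $\delta=1/z$. For $\alpha\le0.3$ we have $z\ge1$ and $z^2\asymp\log(1/\alpha)$. Mills' inequalities give
$$\tfrac12\delta\,p(z)\le\alpha\le\delta\,p(z).\tag{5}$$

### B.1 Lower Bound

Averaging $\psi(x,y)$ with $\psi(y,x)$ preserves the hypotheses and does not increase the defect, so let $\psi$ be symmetric. Put $\epsilon=\Delta_\alpha(\psi)$ and
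$$\psi_+=\psi-1_{(z,\infty)^2}\ge0,\qquad\nu(t)=\int_0^\infty\psi_+(|t|,y)p(y)\,dy\ge0 .$$
Then $f_1=\nu-\alpha1_{[-z,z]}$. With $\omega(t)=e^{-(t-z)^2/2}$, define the added mass on either side of $z$:
$$N_-=\int_{z-\delta}^z\nu,\qquad N_+=\int_z^\infty\nu\,\omega .$$
Absence of reversals links these two quantities.

**Lemma 2.** *There is an absolute constant $C_0$ such that $N_-\le C_0(\eta\alpha\delta+N_+/\eta)$ for all $0<\eta\le1$.*

**Proof.** $N_-$ is the integral of $\psi(x,y)p(y)$ over $z-\delta\le x\le z$, $y\ge0$. Split the domain in three.

1. If $y>z$, then $p(y)\le p(x)\omega(y)$. By symmetry this part contributes at most $N_+$.

2. If $y\le z$ and $|x-y|\le\eta\delta$, then $p(y)\le e^2p(z)$. The area is at most $2\eta\delta^2$, so by (5) this part contributes at most $4e^2\eta\alpha\delta$.

3. In the remaining part put $b=\max(x,y)$ and $d=|x-y|$. Its contribution is at most
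$$2\int_{z-\delta}^z\int_{\eta\delta<d\le b}\psi(b,b-d)\,p(b-d)\,\mathrm dd\,\mathrm db .$$
For $b'\in(z,z+\eta\delta)$ we have $b'-d<z$ and $0<b'-b\le2\delta$. Therefore $p(b-d)\le e^2p(b'-d)$. Also $\psi(b,b-d)\le\psi_+(b',b'-d)$ for almost all $(b,b',d)$. The inner integral is thus at most $e^2\nu(b')$. Averaging over $b'$ bounds the contribution by $2e^{5/2}N_+/\eta$. $\square$

A small defect, on the other hand, forces $N_+$ to be small and $N_-$ to be large. We show this with one-sided polynomial bounds, as in the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975).

**Lemma 3.** *There is an absolute constant $\Lambda>2$ such that, for all integers $n\ge\Lambda$ and with $\sigma=n^{-3/2}$,*
$$N_+\le10\alpha\sigma+\epsilon e^{Cn},\qquad\int_{z-2\Lambda\sigma}^z\nu\ge c\alpha\sigma-\epsilon e^{Cn}.$$

**Proof.**

1. Put $v=e^{(t-z)/\sqrt n}$. Then $v^j\omega(t)=\sqrt{2\pi}\,e^{j^2/(2n)}\phi(t-z-j/\sqrt n)$. Let $q$ be a polynomial of degree at most $4n$ whose absolute coefficients sum to $e^{O(n)}$. By (2),
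$$\Big|\int_{\mathbb R}q(v)\,\omega\,\nu\,dt-\alpha\int_{-z}^zq(v)\,\omega\,dt\Big|\le\epsilon e^{Cn}.\tag{6}$$

2. Let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and put
$$F(v)=U_{n-1}(\sqrt v)^2/n^2,\qquad y=n^2(1-v).$$
Then $F$ is a polynomial of degree $n-1$. By the three-term recurrence its absolute coefficients sum to at most $9^n$. We have $F\ge1$ for $v\ge1$. From $F(\cos^2\vartheta)=\sin^2(n\vartheta)/(n\sin\vartheta)^2$ we also get
$$0\le F\le\min(1,1/y)\ \text{ for }0\le v\le1,\qquad F\ge4/\pi^2\ \text{ for }0\le y\le1 .$$

3. Write $s=z-t$. For $0\le s\le\sqrt n$ we have $s/(2\sigma)\le y\le s/\sigma$, and for larger $s$ we have $y\ge n^2/2$. Consequently
$$\int_{-\infty}^z\min(1,y^{-2})\,\omega\,dt\le10\sigma,\qquad\int_{-z}^zyF^4\omega\,dt\ge c_1\sigma.\tag{7}$$
Here $c_1\in(0,1)$ is absolute, and the second bound comes from $0\le s\le\sigma$.

4. Take $q=F^2$. It is nonnegative, at least one for $t\ge z$, and at most $\min(1,y^{-2})$ for $t\le z$. Now (6) and (7) give the first claim.

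5. Take $q=y(1-y/\Lambda)F^4$ with $\Lambda=20/c_1$. Since $y^2F^4\le\min(1,y^{-2})$ for $t\le z$, (7) gives $\int_{-z}^zq\omega\ge c_1\sigma/2$. Further, $q\le0$ unless $0\le y\le\Lambda$. In that range $q\le1$, and $0\le s\le2\Lambda\sigma$ because $n^2/2>\Lambda$. The second claim follows from (6) and $\nu\ge0$. $\square$

**Proof of Theorem 2(i).** Use the second bound of Lemma 3 with the least $n\ge\Lambda$ for which $2\Lambda\sigma\le\delta$. This gives
$$N_-\ge c_2\alpha\delta-\epsilon\exp(Cz^{2/3})$$
with $c_2>0$ absolute. Fix $\eta\in(0,1]$ with $C_0\eta\le c_2/4$. Use the first bound of Lemma 3 with the least $n\ge\Lambda$ for which $10C_0\sigma/\eta\le c_2\delta/4$. Again $n\le Cz^{2/3}$, and Lemma 2 gives
$$N_-\le\tfrac12c_2\alpha\delta+\epsilon\exp(Cz^{2/3}).$$
Together these imply $\epsilon\ge\alpha\exp(-Cz^{2/3})$. $\square$

### B.2 Construction

We start from a band in which the two $p$-values differ by less than $\alpha/2$, as in Berger (1997). We then vary its width so that many moments of the error vanish.

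Let $z$ be large, and put
$$n=\lfloor(z/32)^{2/3}\rfloor,\quad L=\sqrt n/4,\quad I=[z-L,z],\quad I^+=[z-L-\delta,z+\delta].$$
Then $n^2/L\le z/8$ and $I^+\subset[z/2,\infty)$. Let $\mathcal P$ be the space of polynomials of degree less than $n$, with supremum norm $\|\cdot\|_I$. For $P\in\mathcal P$,
$$\|P'\|_I\le\frac z4\|P\|_I,\qquad\|P\|_{I^+}\le2\|P\|_I,\qquad\|P\|_I^2\le\frac z8\int_IP^2.\tag{8}$$
The first bound is Markov's inequality $\|P'\|_I\le(2n^2/L)\|P\|_I$. Iterating it in Taylor's formula gives the second. The third follows from the Legendre expansion, since $\sum_{j<n}(2j+1)/L=n^2/L$.

**Proof of Theorem 2(ii).**

1. *A family of boundaries.* Let $\|P\|_I\le\frac14$. Let $a$ be the continuous function on $[0,z]$ that equals $P$ on $I$, vanishes on $[0,z-L-\delta]$, and is linear in between. Then $|a|\le\frac14$ and $|a'|\le z/4$. As $a$ vanishes below $z/2$, it follows that $a'(t)\ge-t(1+a(t))$ almost everywhere. Define $S(t)>t$ on $[0,z]$ by
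$$Q(S(t))=Q(t)-\tfrac\alpha2(1+a(t)).$$
The right side is at least $3\alpha/8>\alpha/e\ge Q(z+\delta)$, so $S\le z+\delta$. Differentiation gives
$$p(S)S'=p(t)+\tfrac\alpha2a'\ge p(t)-t\int_t^Sp\ge p(t)-\int_t^Syp(y)\,dy=p(S).$$
Thus $S'\ge1$. Put $g=0$ on $[0,S(0)]$, $g=S^{-1}$ on $[S(0),S(z)]$, and $g=z$ thereafter. This boundary satisfies (1), and its test augments the LR test.

2. *The conditional NRP.* Both functions $h_i$ equal
$$h(t)=Q(g(t))-Q(S(t))\quad(0<t<z),\qquad h(t)=Q(g(t))\quad(t>z).$$
On $(0,S(0))$ we have $|h-\alpha|\le\alpha/2$, and $S(0)\le\alpha$. Put $B=(h/\alpha-1)1_{[S(0),\infty)}$. Then
$$B(t)=\tfrac12\{a(t)+a(g(t))\}\ \text{ on }[S(0),z),\qquad0\le B\le\tfrac58\ \text{ on }(z,S(z)),$$
and $B=0$ beyond $S(z)$. In particular $B$ is supported in $I^+$.

3. *The remainder $E_P=B-P1_I$ is small.* For $S(0)\le t\le z$, (5) gives
$$t-g(t)\le\frac{5\alpha}{8p(t)}\le\tfrac58\,\delta\,e^{-z(z-t)/2}.$$
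The integral of $\frac12|a(g(t))-a(t)|$ is therefore at most $5\delta/32$. The linear piece of $a$ contributes at most $\delta/8$, and the interval $(z,S(z))$ at most $5\delta/8$. Hence $\|E_P\|_1\le\delta$.

4. *Cancelling the moments.* Let $\tilde P\in\mathcal P$ be the unique solution of
$$\int_I\tilde Pq=-\int E_P\,q\qquad\text{for all }q\in\mathcal P .$$
Taking $q=\tilde P$ and using (8) gives $\|\tilde P\|_I^2\le(z/8)\,2\delta\,\|\tilde P\|_I$, so $\|\tilde P\|_I\le\frac14$. The map $P\mapsto\tilde P$ is continuous by dominated convergence, because $S$ and $g$ depend continuously on $P$. By Brouwer's theorem it has a fixed point. For that $P$ we have $\int Bq=0$ for all $q\in\mathcal P$.

5. *The defect.* Fourier inversion gives $\|\phi^{(n)}\|_\infty\le\sqrt{n!}$. Expand $\phi(t-m)$ about the midpoint of $I^+$, whose half-length is at most $L$. Since $\|B\|_1\le L$, for every real $m$,
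$$\Big|\int B(t)\phi(t-m)\,dt\Big|\le L\,\frac{L^n}{\sqrt{n!}}\le L\,(\sqrt e/4)^n .$$
By (2) and step 2, the defect is at most $2\alpha L(\sqrt e/4)^n+\alpha^2$.

6. *Removing the origin.* Replace $g(t)$ by $\max\{g(t),\min(t,2\alpha)\}$. This preserves (1) and augmentation, and excludes rejection when $\min_i|T_i|\le2\alpha$. The decision changes only where both absolute statistics are at most $S(2\alpha)\le3\alpha$, an event of probability at most $6\alpha^2$. The final defect is at most $2\alpha L(\sqrt e/4)^n+7\alpha^2\le\alpha\exp(-cz^{2/3})$. $\square$

## Appendix C: Proof of Theorem 3

### C.1 Lower Bound

**Lemma 4.** *Let $\epsilon$ be small and $\Omega=\sqrt{\log(1/\epsilon)}$. A reversal-free two-link test with defect at most $\epsilon$ satisfies*
$$\int_{[1,\infty)^2}p_2(x)\,D\psi(dx)\le C/\Omega .$$

**Proof.** Let $k$ be Jackson's kernel, the probability density proportional to $\{\sin(\Omega x/4)/x\}^4$. Its Fourier transform is supported in $[-\Omega,\Omega]$, and $\int|x|k\le C/\Omega$. We have $k=\phi*\lambda$, where $\hat\lambda(\xi)=\hat k(\xi)e^{\xi^2/2}$ and
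$$\|\lambda\|_1\le C(\|\hat\lambda\|_2+\|\hat\lambda'\|_2)\le C\Omega^{3/2}e^{\Omega^2/2}.$$
By (2), $\|f_i*k\|_\infty\le\epsilon\|\lambda\|_1\le C/\Omega$.

Apply Lemma 1 with $\theta(x)=2\int_0^xk$. Then $\|p-w\|_1\le C/\Omega$ and $w'=2kp+\theta p'$. The function $b(x)=p'(|x|)$ is integrable and of bounded variation. The even extension of $w'$ is therefore within $C/\Omega$ of $2p(0)k+b*k$ in $L^1(\mathbb R)$. It follows that
$$\Big|\int_0^\infty f_iw'\Big|\le C/\Omega+C\|f_i*k\|_\infty\le C/\Omega .$$
Finally, $\theta\ge\frac12$ on $[1,\infty)$ when $\Omega$ is large. $\square$

**Proof of the lower bound.**

1. Suppose the bound fails. Then there are $\epsilon_n\to0$, reversal-free tests $\psi_n$ with defect at most $\epsilon_n$, and numbers $\rho_n$ such that, with $\Omega_n=\sqrt{\log(1/\epsilon_n)}$,
$$\rho_n\to\infty,\qquad\sqrt{\log\Omega_n}-\rho_n\to\infty,\qquad\pi_{\psi_n}(\rho_n\mathbf 1)\ge\beta .$$
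The first condition can be arranged by increasing $\rho_n$ slowly.

2. Every weak-$*$ limit point of $\psi_n$ is similar and reversal-free. By compactness and Theorem 1, $\psi_n\to\alpha$ in the weak-$*$ sense.

3. Let $W\in C_c^\infty(\mathbb R^2)$, and choose $s_0$ such that $W(\cdot-s_0\mathbf 1)$ is supported in $(1,\infty)^2$. For $s\ge s_0$ put $J_n(s)=\int\psi_n(x)W(x-s\mathbf 1)\,dx$. Its derivative is $\int W(x-s\mathbf 1)\,D\psi_n(dx)$. Integrating over $s_0\le s\le\rho_n$ and using Lemma 4 gives
$$|J_n(\rho_n)-J_n(s_0)|\le C_W\,D\psi_n\big([1,\rho_n+C_W]^2\big)\le C_W'\,\frac{e^{(\rho_n+C_W)^2}}{\Omega_n}\to0 .$$

4. By step 2, $J_n(s_0)\to\alpha\int W$, so $J_n(\rho_n)\to\alpha\int W$ as well. Approximate the bivariate standard normal density by such $W$ in $L^1$. This yields $\pi_{\psi_n}(\rho_n\mathbf 1)\to\alpha<\beta$, a contradiction. $\square$

### C.2 Construction

The test will reject whenever both statistics are large. We offset the effect on the NRP by a function of $|x-y|$, which cannot create reversals. For bounded $\kappa$ on $[0,\infty)$, put
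$$A\kappa(x)=\int_0^\infty\kappa(|x-y|)\,p(y)\,dy .$$

We use one result from renewal theory. If a positive increment has a density, an exponential moment and mean $m$, then its renewal measure differs from $m^{-1}$ times Lebesgue measure on $[0,\infty)$ by a signed measure of finite total variation (Stone, 1966; Asmussen, 2003, Sections VI.1 and VII.2).

**Lemma 5.** *Let $u$ be bounded and Lipschitz on $[0,\infty)$, with $\int_0^\infty u'p=0$. There is a function $\kappa$, depending linearly on $u$, such that $A\kappa=u$ and $\|\kappa\|_\infty\le C(\|u\|_\infty+\|u'\|_\infty)$.*

**Proof.** Let $\star$ denote convolution on $[0,\infty)$, and put $H\kappa(x)=\int_0^\infty\kappa(y)\gamma(x+y)\,dy$.

1. For every bounded $\kappa$,
$$(A\kappa)'=p(0)(\kappa-\gamma\star\kappa-H\kappa)\ \text{ a.e.},\qquad\int_0^\infty(A\kappa)'p=0.\tag{9}$$
The first identity follows by differentiation. The second follows from
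$$\int_0^\infty\{\gamma(y)p(y+s)+\gamma(y+s)p(y)\}\,dy=p(s),$$
which is the classical stationarity of $p$ for the walk $x\mapsto|x-R|$ (Feller, 1971, Section VI.11).

2. Let $U=\sum_{j\ge0}\gamma^{\star j}$ be the renewal measure of $R$, and put $V=U\star u'/p(0)$. Since $ER=1/p(0)$, the renewal result gives
$$\|V\|_\infty\le2\|u\|_\infty+C\|u'\|_\infty .$$

3. The operator $M\kappa=U\star H\kappa$ is a Markov kernel, because $H1=1-\gamma\star1$. Its transition density is $\int_{[0,x]}\gamma(x-s+y)\,U(ds)$. For a large fixed $b$ we have $U([x-b,x])\ge1$ for all $x\ge0$, by the atom at zero and the renewal result. The density is therefore at least $\min_{[1,b+2]}\gamma>0$ for $y\in[1,2]$.

4. By this Doeblin condition, $M$ contracts oscillations by a fixed factor and has a stationary law. Let $c_0$ be the stationary mean of $V$. The series $\kappa_0=\sum_{j\ge0}M^j(V-c_0)$ converges uniformly, with $\|\kappa_0\|_\infty\le C\|V\|_\infty$ and $\kappa_0-M\kappa_0=V-c_0$. Subtract from this equation its convolution with $\gamma$:
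$$\kappa_0-\gamma\star\kappa_0-H\kappa_0=u'/p(0)-c_0e^{-x^2/2}.$$

5. Integrating against $p$ and using (9) shows that $c_0=0$. Hence $(A\kappa_0)'=u'$. Since $A1=1$, we can take $\kappa=\kappa_0+u(0)-A\kappa_0(0)$. $\square$

**Proof of the upper bound.** Put
$$\alpha'=\alpha-\epsilon/2,\quad\Omega=\sqrt{2\log(4/\epsilon)},\quad r=\sqrt{\log\Omega}+1,\quad q=e^{-r^2/2}.$$
Then $\Omega q^2\to0$ as $\epsilon\to0$. Let $\chi(x)=\min\{(x-r)_+,1\}$ and $\zeta(x)=-\cos(\Omega x)/\Omega$.

1. For bounded $b$ define
$$Gb(x)=\chi(x)\int_0^\infty b(|x-y|)\chi(y)p(y)\,dy .$$
We have $\|\chi p\|_1\le q$ and $\|(\chi p)'\|_1\le2q$, so $\|Gb\|_\infty+\|(Gb)'\|_\infty\le Cq\|b\|_\infty$. Because $Gb$ vanishes on $[0,r]$, also $|\int(Gb)'p|\le Cq^2\|b\|_\infty$.

2. Integration by parts and the Riemann–Lebesgue lemma give $\int_0^\infty\zeta'p\sim p(0)/\Omega$. Put $\ell(b)=\int(Gb)'p\big/\int\zeta'p$, so that $|\ell(b)|\le C\Omega q^2\|b\|_\infty$. Lemma 5 applies to $\ell(b)\zeta-Gb$. It gives a linear operator $\mathcal L$ on $L^\infty$ with
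$$A\mathcal Lb=\ell(b)\zeta-Gb,\qquad\|\mathcal L\|\le C(\Omega q^2+q)\to0 .$$

3. For small $\epsilon$, the contraction principle gives a solution of $\kappa=\mathcal L(1-\alpha'-\kappa)$, and $\|\kappa\|_\infty\to0$. So $k=\alpha'+\kappa$ has a Borel version with values in $[0,1]$. Define
$$\psi(x,y)=k(|x-y|)+\{1-k(|x-y|)\}\chi(x)\chi(y).$$
This test is symmetric and reversal-free, and equals one on $[r+1,\infty)^2$.

4. Its conditional NRP is
$$h=\alpha'+A\kappa+G(1-k)=\alpha'+\ell(1-k)\,\zeta .$$
Since $\zeta*\phi=e^{-\Omega^2/2}\zeta$ and $|\ell(1-k)|\le1$, the NRP is within $\epsilon/4$ of $\alpha'$ throughout $H_0$.

5. We remove the randomization separately on each band $j\le|x-y|<j+1$, $j\ge0$. There, reject when $\psi(x,y)$ exceeds the fractional part of $N_j|x-y|$. The new test is still symmetric and reversal-free, and equals one on $[r+1,\infty)^2$. On each band its difference from $\psi$ has bounded support. As $N_j\to\infty$ this difference tends to zero in the weak-$*$ sense: for simple functions $\psi$ this is periodic averaging, and the general case follows by bounding $\psi$ between simple functions.

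6. The folded normal densities are uniformly bounded and equicontinuous. We can therefore choose $N_j$ so that band $j$ changes the rejection probability by at most $2^{-j}\epsilon/8$, uniformly in $\mu$. The NRP of the resulting test lies in $[\alpha-\epsilon,\alpha]$.

7. If $\min_i|\mu_i|\ge\rho$, the power is at least $\Phi(\rho-r-1)^2$, with $\Phi$ the standard normal distribution function. It reaches $\beta$ at
$$\rho=r+1+\Phi^{-1}(\sqrt\beta)=\sqrt{\tfrac12\log\log(1/\epsilon)}+O(1).\qquad\square$$
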